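\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ext}{\operatorname{ext}}

\title{A pigeonhole proof that neighborliness obstructs lifts\\ over cones with short chains of faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lift of a convex cone describes it as a linear image of a linear slice of another cone. Extending results of Fawzi and Averkov, Saunderson proved that a cone that is $k$-neighborly with respect to arbitrarily large sets of extreme rays has no lift over a finite product of cones whose chains of nonempty faces have length at most $k+1$. His proof combines the factorization theorem for cone lifts, a Carath\'eodory-type lemma for faces, and Ramsey's theorem for hypergraphs.

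We prove the full theorem in about half a page, without any of these tools. The argument starts from the definitions and applies the pigeonhole principle $k$ times. A small refinement shows that a lift with $m$ factors allows fewer than $(k+1)^m$ neighborly rays. The earlier bound was a hypergraph Ramsey number for $(k+1)^m$ colors.
\end{abstract}

\section{Introduction}

In conic optimization, the feasible region is an affine slice of a closed convex cone $K$ and the objective is linear. Solvers benefit when $K=K_1\times\cdots\times K_m$ splits into simple factors, as it does in linear programming, second-order cone programming, and semidefinite programming with small blocks. The notion of a lift, studied for general cones by Gouveia, Parrilo, and Thomas, captures which constraints can be modeled with a given $K$.

\begin{definition}[\cite{GPT13}]
Let $C\subseteq\RR^n$ and $K\subseteq\RR^d$ be closed convex cones. A \emph{$K$-lift} of $C$ is a representation $C=\pi(K\cap L)$, with $L$ a linear subspace of $\RR^d$ and $\pi:\RR^d\to\RR^n$ linear.
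\end{definition}

Write $\cS_+^k$ for the cone of $k\times k$ positive semidefinite matrices. Fawzi~\cite{Faw19} proved that $\cS_+^3$ has no lift over a finite product of second-order cones. He translated a lift into a factorization of a slack matrix, using~\cite{GPT13}, and applied Tur\'an's theorem to the pattern of zeros. Averkov~\cite{Ave19} showed that $k$-neighborliness excludes $(\cS_+^k)^m$-lifts for every $m$, with Ramsey's theorem for $k$-uniform hypergraphs as the combinatorial tool. Saunderson~\cite{Sau20} then found that the only property of the factors that matters is the length of their chains of faces. Scheiderer~\cite[Theorem~2.13]{Sch21} later recast Averkov's proof in terms of sums of squares, keeping the Ramsey step. For a survey, see~\cite[Section~5.1]{FGPST22}.

All the proofs for general $k$ that we know of rely on Ramsey's theorem for hypergraphs. This paper gives a direct and elementary proof of Saunderson's theorem, and hence of the special cases that preceded it.

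\subsection{Chains of faces, neighborliness, and the main theorem}

\subsubsection{Chains of faces}
A \emph{face} of a convex cone $K$ is a convex subset $F\subseteq K$ that contains $y$ and $z$ whenever $y,z\in K$ and $\alpha y+(1-\alpha)z\in F$ for some $0<\alpha<1$. Let $\ell(K)$ be the largest $r$ for which $K$ has nonempty faces $F_1\subsetneq\cdots\subsetneq F_r$.

\subsubsection{Neighborliness}
We call a convex cone $C$ \emph{proper} when it is closed, has nonempty interior, and contains no line. The unit vectors generating its extreme rays form the set $\ext(C)$. The dual cone $C^*$ consists of those $f$ with $\langle f,x\rangle\geq0$ for all $x\in C$.

\begin{definition}[\cite{Ave19,Sau20}]
\label{def:nb}
A proper convex cone $C$ is \emph{$k$-neighborly with respect to} $V\subseteq\ext(C)$ if, for each $W\subseteq V$ with $|W|=k$, some $f_W\in C^*$ is zero on $W$ and strictly positive on $V\setminus W$.
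\end{definition}

This property passes to subsets of $V$. Here is the theorem we reprove.

\begin{theorem}[{Saunderson~\cite[Theorem~1.4]{Sau20}}]
\label{thm:main}
Let $K_1,\ldots,K_m$ be closed convex cones with $\ell(K_i)\leq k+1$ for all $i$. If a proper convex cone $C$ is $k$-neighborly with respect to arbitrarily large subsets of $\ext(C)$, then $C$ has no $K_1\times\cdots\times K_m$-lift.
\end{theorem}

Counting a little more carefully gives the following quantitative form.

\begin{theorem}
\label{thm:count}
Let $K_1,\ldots,K_m$ be as in Theorem~\ref{thm:main}, and let $C$ be a proper convex cone with a $K_1\times\cdots\times K_m$-lift. If $C$ is $k$-neighborly with respect to a finite set $V$ with $|V|>k$, then
\[ |V|<\ell(K_1)\,\ell(K_2)\cdots\ell(K_m)\leq(k+1)^m. \]
\end{theorem}

The corresponding bound in~\cite[Proposition~4.5]{Sau20} is the Ramsey number $R_k(k+1;(k+1)^m)$, for $k$-uniform hypergraphs, cliques of size $k+1$, and $(k+1)^m$ colors.

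\subsection{Relation to the earlier proofs}

We aim for the same contradiction as Averkov and Saunderson: lifted points, $k$ in number, that generate in every factor a face containing one further lifted point. They obtain this from a $(k+1)$-set in which \emph{all} $k$-subsets generate faces of the same height, factor by factor. Ramsey's theorem supplies the set, and a Carath\'eodory-type lemma shows that the faces coincide.

Our observation is that much less is needed. It is enough to have one sequence $v_1,\ldots,v_k$ and one more point $w$ such that, for each $j$, the points $v_j$ and $w$ lie outside the face generated by $v_1,\ldots,v_{j-1}$ in exactly the same factors. In a factor where $w$ is never captured, the face then grows at every step, and this makes a chain that is too long. Finding the sequence takes $k$ applications of the pigeonhole principle, with $2^m$ boxes each time.

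Choosing points from successively smaller classes is an old device, familiar from the Erd\H{o}s--Rado proof of Ramsey's theorem~\cite{ER52}. Here it stops after $k$ steps, with no induction on the uniformity and no monochromatic set to find. We also argue in $K\cap L$ itself, as is done in face-counting bounds for polyhedral lifts~\cite{Goe15,FKPT13}. This removes three more steps of~\cite{Sau20}: the factorization theorem, the reduction to lifts meeting the relative interior of $K$, and the separate treatment of factors that contain lines.

\subsection{Notation and outline}

Throughout, $m\geq1$ and $k\geq0$ are integers, and $[m]=\{1,\ldots,m\}$. Section~\ref{sec:con} illustrates the two theorems. Section~\ref{sec:pre} verifies the one fact about faces that we use, and Section~\ref{sec:pf} contains the proofs. The proof of Theorem~\ref{thm:main} consists of Lemma~\ref{lem:face} and Section~\ref{sec:pf-main}, and uses no outside results. Section~\ref{sec:disc} discusses how far Theorem~\ref{thm:count} could be improved.

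\section{Consequences of the theorems}
\label{sec:con}

\subsection{Cones with no lift}
We recall some applications from~\cite{Sau20}. Let $u_t=(1,t,\ldots,t^k)$. Given a set $T$ of $k$ real numbers, let $c$ be the coefficient vector of the polynomial $\prod_{\tau\in T}(t-\tau)$. Then
\[ \langle cc^{\top},u_tu_t^{\top}\rangle=\prod_{\tau\in T}(t-\tau)^2, \]
so $\cS_+^{k+1}$ is $k$-neighborly with respect to the infinite set of normalized matrices $u_tu_t^{\top}$. The inequality $\ell(K)\leq k+1$ holds for $\cS_+^k$, for cones of dimension at most $k$, and for hyperbolicity cones of degree at most $k$~\cite[Section~2.2]{Sau20}. By Theorem~\ref{thm:main}, no finite product of such cones gives a lift of $\cS_+^{k+1}$.

\subsection{Cones whose lifts need many factors}
Let $k\geq1$, and let $C$ be the cone over a $k$-neighborly polytope with $N>k$ vertices. By Theorem~\ref{thm:count}, a lift of $C$ over cones with $\ell(K_i)\leq k+1$ needs more than $\log_{k+1}N$ factors. When all factors are $\cS_+^k$, a bound logarithmic in $N$ already follows from the algebraic method of Fawzi and Safey El Din~\cite[Section~5]{FSED18}. In Theorem~\ref{thm:count} the factors may have any dimension and need not be semialgebraic.

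\section{Technical preliminaries}
\label{sec:pre}

For a convex cone $K$ and a point $x\in K$, define
\[ F_K(x):=\{y\in K\;:\;\lambda x-y\in K\text{ for all sufficiently large }\lambda\}. \]
This is the standard description of the face generated by $x$ (see, e.g.,~\cite{Bar73}). We check the properties we need directly.

\begin{lemma}
\label{lem:face}
For $x,z\in K$, the set $F_K(x)$ is a nonempty face of $K$, and $F_K(x)\cup\{z\}\subseteq F_K(x+z)$.
\end{lemma}
\begin{proof}
The set $F_K(x)$ is convex and contains $0$. Suppose $y,y'\in K$, $0<\alpha<1$, and $\lambda x-\alpha y-(1-\alpha)y'\in K$ for all large $\lambda$. Adding $(1-\alpha)y'$ and dividing by $\alpha$ shows that $y\in F_K(x)$, and by symmetry $y'\in F_K(x)$. So $F_K(x)$ is a face. The inclusion follows from the identities $\lambda(x+z)-y=(\lambda x-y)+\lambda z$ and $\lambda(x+z)-z=\lambda x+(\lambda-1)z$.
\end{proof}

\section{The pigeonhole argument and the proofs of the theorems}
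\label{sec:pf}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:pf-main}

Suppose that $C=\pi(K\cap L)$ with $K=K_1\times\cdots\times K_m$. Take a finite set $V$ with $|V|>k\,2^{km}$ with respect to which $C$ is $k$-neighborly. For each $v\in V$ choose $b(v)=(b_1(v),\ldots,b_m(v))\in K\cap L$ with $\pi(b(v))=v$. For $s=(s_1,\ldots,s_m)\in K$ and $v\in V$, put
\[ I(s,v):=\{i\in[m]\;:\;b_i(v)\notin F_{K_i}(s_i)\}. \]

Start with $U_0=V$ and $s^0=0$. For $j=1,\ldots,k$, sort the points $v\in U_{j-1}$ into at most $2^m$ classes according to the set $I(s^{j-1},v)$. Let $U_j$ be a largest class, pick any $v_j\in U_j$, and set $s^j=s^{j-1}+b(v_j)$.

The points $v_1,\ldots,v_k$, which need not be distinct, lie in some $k$-element set $W\subseteq V$. Since $|U_k|\geq2^{-km}|V|>k$, there is a point $w\in U_k\setminus W$.

\paragraph{Claim.} The set $I(s^k,w)$ is empty.

Suppose that it contains $i$, and write $G_j=F_{K_i}(s^j_i)$. By Lemma~\ref{lem:face}, $G_0\subseteq\cdots\subseteq G_k$ are nonempty faces of $K_i$, and $b_i(v_j)\in G_j$ for $1\leq j\leq k$. As $b_i(w)$ is not in $G_k$, it is not in $G_{j-1}$. The points $w$ and $v_j$ both belong to the class $U_j$, so $b_i(v_j)$ is not in $G_{j-1}$ either. Hence
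\[ G_0\subsetneq G_1\subsetneq\cdots\subsetneq G_k\subsetneq K_i, \]
where the last inclusion is strict because $b_i(w)\notin G_k$. These $k+2$ faces contradict $\ell(K_i)\leq k+1$, which proves the claim.

\medskip
By the claim, $\lambda s^k-b(w)\in K$ for large $\lambda$. This vector also lies in the subspace $L$, so its image $\lambda(v_1+\cdots+v_k)-w$ under $\pi$ lies in $C$. With $f_W$ as in Definition~\ref{def:nb}, we obtain
\begin{equation}
\label{eq:contra}
0\leq\langle f_W,\lambda(v_1+\cdots+v_k)-w\rangle=-\langle f_W,w\rangle<0,
\end{equation}
a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:count}}

The proof above already gives $|V|\leq k\,2^{km}$. To improve this, we follow every class instead of a largest one. Define $b$ and $I$ as before. If $0\leq r\leq k$ and $v_1,\ldots,v_r,w\in V$ are distinct, then
\begin{equation}
\label{eq:nonempty}
I\bigl(b(v_1)+\cdots+b(v_r),\,w\bigr)\neq\emptyset.
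\end{equation}
Indeed, since $|V|>k$, some $k$-element set $W\subseteq V\setminus\{w\}$ contains $v_1,\ldots,v_r$, and the failure of~\eqref{eq:nonempty} would give a contradiction as in~\eqref{eq:contra}.

Build a rooted tree whose nodes carry pairs $(U,s)$, starting with $(V,0)$ at the root. At a node $(U,s)$, sort $U$ into nonempty classes according to $I(s,\cdot)$. From each class $U'$ pick a point $v$, create a child $(U'\setminus\{v\},\,s+b(v))$, and label it $I(s,v)$. A node with $U=\emptyset$ has no children. Every point of $V$ is picked exactly once, so there are $|V|$ nodes besides the root. Siblings have different labels, so a node is determined by the labels on the path to it.

Consider a node at depth $r\geq1$. Let $v_1,\ldots,v_r$ be the distinct points picked on the path to it, $s^0,\ldots,s^r$ the sums, and $I_1,\ldots,I_r$ the labels. Since $v_r$ was in the same class as $v_j$ at step $j$,
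\[ I_j=I(s^{j-1},v_j)=I(s^{j-1},v_r), \]
and so $I_1\supseteq\cdots\supseteq I_r$ by Lemma~\ref{lem:face}. Let $t_i$ be the number of indices $j$ with $i\in I_j$. Again by Lemma~\ref{lem:face}, the faces $F_{K_i}(s^j_i)$ for $j=0,\ldots,t_i$ increase strictly. Therefore
\[ 0\leq t_i\leq\ell(K_i)-1\leq k. \]

At depth $r=k+1$, the label $I_r$ would be nonempty by~\eqref{eq:nonempty}, giving $t_i=k+1$ for some $i$. So the tree has depth at most $k$, and by~\eqref{eq:nonempty} all labels are nonempty. The vector $(t_1,\ldots,t_m)$ is therefore nonzero. It determines the node, because $r=\max_it_i$ and $I_j=\{i:t_i\geq j\}$. There are at most $\ell(K_1)\cdots\ell(K_m)-1$ such vectors.\qed

\section{Discussion}
\label{sec:disc}

The proofs never use that the cones are closed, that $C$ is proper, or that the points of $V\subseteq C$ generate extreme rays. Both theorems remain true without those assumptions.

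Saunderson~\cite[Section~5]{Sau20} noted that the Ramsey argument gives very weak lower bounds on the number of factors, and asked for stronger ones. For $k\geq1$, Theorem~\ref{thm:count} gives $m>\log_{k+1}|V|$. For fixed $k$, this order of growth is the best that follows from its hypotheses. To see this, we use the standard random construction of cover-free families (for these families see~\cite{KS64,EFF85}, and for a related limitation on rectangle covering bounds see~\cite[Proposition~3.2]{FKPT13}).

Let $N>k\geq1$ and $n=\lceil e(k+1)^2\ln N\rceil$. Choose $x^1,\ldots,x^N\in\{0,1\}^n$ with independent entries, each equal to $1$ with probability $1/(k+1)$. Fix a $k$-element set $T\subseteq[N]$ and an index $j\notin T$. A given coordinate is $1$ in $x^j$ and $0$ in every $x^t$ with $t\in T$ with probability $\frac{1}{k+1}\bigl(\frac{k}{k+1}\bigr)^k>\frac{1}{e(k+1)}$. So the probability that there is no such coordinate is less than $N^{-(k+1)}$. There are at most $N^{k+1}$ pairs $(T,j)$, so for some choice of the vectors every pair has such a coordinate. In particular, these vectors are distinct.

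The cone over the cube,
\[ C=\{(x,h)\in\RR^n\times\RR\;:\;0\leq x_p\leq h\text{ for all }p\in[n]\}, \]
is proper, and its $2n$ inequalities give an $\RR_+^{2n}$-lift. It is $k$-neighborly with respect to the $N$ extreme rays through the points $(x^j,1)$: for the functional indexed by $T$, sum the coordinates $x_p$ on which all $x^t$ with $t\in T$ vanish. Thus $m=O(k^2\log N)$ factors, each with $\ell(\RR_+)=2$, can suffice. We have not determined the best dependence on $k$.

\end{document}
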